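# Multiplicative Complexity of Online Prediction for Quaternion ARMA Model

Claude

*Autonomous unpublished manuscript*

**Abstract.** A quaternion autoregression with $n$ lags has a quarter of the parameters of an unrestricted four-channel one, whose prediction takes $16n$ real multiplications. In this paper, we ask how much of this saving carries over to arithmetic. We prove that bilinear algorithms need exactly $8n$ multiplications for each online prediction, and exactly $8n$ for each gradient. This extends the classical theorem on one quaternion product to every $n$. By giving up bilinearity, we obtain a predictor with $\lceil 15n/2\rceil$ multiplications, and we show that no arithmetic program uses fewer than $20n/3$. Finally, a trained quaternion ARMA predictor of total order $n$ can be realized with $4n+O(\sqrt n)$ adjustable gains, but always needs more than $4n+\log_2 n$.

## 1 Introduction

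Quaternion models of 3D and 4D signals are often recommended for their economy in both parameters and operations. Pu and Li [1] give this motivation for the quaternion ARMA (qARMA) model. Their online algorithms predict by $\sum_{l=1}^n\gamma_lx_{t-l}$, with quaternion coefficients that change at every step. The saving in parameters over a multichannel model is a factor of four. Cheaper quaternion filters have been designed [2], but we have not found a determination of the best possible saving in operations.

The case $n=1$ is classical. One quaternion product has bilinear complexity eight [3, 4], and Lysikov [5] extended this to quaternion division algebras over other fields. For $n$ independent products, the Alder–Strassen theorem gives the lower bound $7n$ [6], and the classification in [7] settles $n=2$. A predictor needs only the sum of the products, which could be cheaper. For the sum, the best lower bound we know of is $6n+2$ for $n\ge2$, obtained by complexification from Alekseev's bound for matrix products [8]. Over the complex numbers, Strassen's $2\times2$ algorithm computes the sum with $7n$ multiplications. Hence no argument valid over $\mathbf C$ can reach $8n$.

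In this paper, we show that the bilinear complexity of the sum is exactly $8n$ (Theorem 1). This also settles the case of $n$ independent products. We then show that general arithmetic programs do strictly better, though by at most one sixth (Theorem 2). Lastly, we show that the full factor of four is attained asymptotically once the coefficients are frozen. An unbounded excess remains, which does not occur for real or complex filters (Theorem 3).

## 2 Preliminaries

### 2.1 Notations

Let $(e_0,e_1,e_2,e_3)=(1,i,j,k)$. A quaternion $a\in\mathbf H$ has coordinates $a_0,\dots,a_3$ and conjugate $a^*$, and $\langle a,b\rangle=\operatorname{Re}(ab^*)$ is the Euclidean inner product. Put

$$h_0=1+i+j+k,\quad h_1=1+i-j-k,\quad h_2=1-i+j-k,\quad h_3=1-i-j+k,$$

and let $(\pi(s),\tau(s))=(0,0),(3,2),(1,3),(2,1)$ for $s=0,1,2,3$. The classical algorithm with eight multiplications [3] is

$$ab=2\sum_{s=0}^3e_s^*\,a_{\pi(s)}b_{\tau(s)}-\frac14\sum_{s=0}^3h_s^*\,\langle h_s,a\rangle\langle h_s,b\rangle .\tag{1}$$

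The second term produces all sixteen monomials of $ab$, four of them with the wrong sign. The first term corrects these four.

We write $z$ for the unit delay and put $\mathbf H(z)=\mathbf H\otimes_{\mathbf R}\mathbf R(z)$.

### 2.2 Cost Measures

As usual in algebraic complexity, additions and multiplications by fixed real constants are free.

The *rank* $R(\Phi)$ of a real bilinear map $\Phi$ is the least $r$ such that

$$\Phi(x,y)=\sum_{s=1}^ru_s(x)v_s(y)\,w_s$$

with real linear forms $u_s,v_s$ and fixed vectors $w_s$. It depends only on the trilinear form $\langle g,\Phi(x,y)\rangle$, and not on which argument plays the role of the output.

The *multiplicative complexity* $L(\Phi)$ is the least number of nonconstant multiplications and divisions in a real straight-line program for $\Phi$. By Strassen's theorem [9], if the outputs are quadratic forms, then they are linear combinations of $L(\Phi)$ products of two linear forms. Here each linear form may involve all the inputs.

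A *filter structure* is a finite time-invariant signal-flow graph with four real inputs, four real outputs, and no delay-free loop. It is built from adders, unit delays, fixed gains, and adjustable real gains $\theta_1,\dots,\theta_r$. Its cost is $r$.

The unrestricted four-channel predictor multiplies a $4\times4n$ matrix by a vector. Its rank and multiplicative complexity both equal $16n$ [10].

## 3 Fast Prediction for Quaternion ARMA

The algorithms of [1] replace the qARMA model by an autoregression with $n$ lags. Writing $x_1,\dots,x_n$ for the lagged observations, each step evaluates

$$P_n(\gamma,x)=\sum_{l=1}^n\gamma_lx_l .$$

If $g\in\mathbf H$ is the Euclidean gradient of the loss with respect to the prediction, then the gradient with respect to $\gamma$ is

$$U_n(g,x)=(gx_1^*,\dots,gx_n^*).$$

By (1), both maps have rank at most $8n$. We now give two ways of going below this number.

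### 3.1 Two Lags with Fifteen Multiplications

We start from the pairing of Winograd [11] and Waksman [12]. Applied to (1), it computes $ab+a'b'$ with sixteen products, which is no gain. However, if the two sums in (1) are given different scales, the same products also yield $\langle b,b'\rangle$. A shear of the inputs then trades this extra output for one product.

**Algorithm 1** (input $a,b,a',b'\in\mathbf H$)

1. Shear: set $u=a+\frac32b'^*$ and $u'=a'+\frac32b^*$.
2. Multiply: for $s=0,1,2,3$, form
$$M_s^\pm=\langle h_s,u\pm b'\rangle\,\langle h_s,u'\pm b\rangle,\qquad N_s^\pm=\big(u_{\pi(s)}\pm2b'_{\tau(s)}\big)\big(u'_{\pi(s)}\pm2b_{\tau(s)}\big),$$
omitting $N_0^+$.
3. Output
$$\frac18\sum_{s=0}^3\big[(1-h_s^*)M_s^++(1+h_s^*)M_s^-\big]-\frac12\sum_{s=0}^3\big[(1-e_s^*)N_s^++(1+e_s^*)N_s^-\big].\tag{2}$$

*Lemma 1:* Algorithm 1 computes $ab+a'b'$ with fifteen real multiplications.

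*Proof.* The coefficient of $N_0^+$ in (2) is zero, so only fifteen products are used. We have

$$M_s^+-M_s^-=2\big(\langle h_s,u\rangle\langle h_s,b\rangle+\langle h_s,u'\rangle\langle h_s,b'\rangle\big),$$

$$N_s^+-N_s^-=4\big(u_{\pi(s)}b_{\tau(s)}+u'_{\pi(s)}b'_{\tau(s)}\big).$$

By (1), the terms of (2) that carry a factor $h_s^*$ or $e_s^*$ add up to

$$ub+u'b'=ab+a'b'+\tfrac32(b'^*b+b^*b')=ab+a'b'+3\langle b,b'\rangle .$$

The $h_s/2$ form an orthonormal basis, and $\pi,\tau$ are permutations. Hence the remaining terms add up to

$$\big(\langle u,u'\rangle+\langle b,b'\rangle\big)-\big(\langle u,u'\rangle+4\langle b,b'\rangle\big)=-3\langle b,b'\rangle .$$

Adding the two contributions gives the claim. $\square$

*Remark 1:* Each product multiplies a form in $(a,b')$ by a form in $(a',b)$. For the one-sided predictor $P_n$, its factors therefore mix coefficients with data. For a two-sided model $\sum_{l\le p}\alpha_lx_{t-l}+\sum_{l\le q}\epsilon_{t-l}\beta_l$ they do not, and the rank is at most $8(p+q)-\min(p,q)$.

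### 3.2 A Filter Structure for the Trained Predictor

With fixed coefficients, the qARMA$(p,q)$ predictor is

$$\tilde x_t=\sum_{l=1}^p\alpha_lx_{t-l}+\sum_{l=1}^q\beta_l(x_{t-l}-\tilde x_{t-l}).\tag{3}$$

Its transfer function is left multiplication by $1-B^{-1}A$, where $A=1-\sum\alpha_lz^l$ and $B=1+\sum\beta_lz^l$. Let $F(p,q)$ be the least cost of a filter structure that realizes this transfer function for every $(\alpha,\beta)$ by a suitable setting of its gains. The gains may depend on $(\alpha,\beta)$ in any way.

A quaternion filter is a sum $\sum_ae_af^{(a)}(z)$ of four real filters, each acting on four channels. We let one gain serve all four channels and cancel the crosstalk afterwards. This is in the spirit of the rectangular matrix algorithm of Brockett and Dobkin [13].

Consider the Clifford algebra over $\mathbf Z$ with generators $\Gamma_1,\Gamma_2,\Gamma_3$ and relations $\Gamma_c^2=1$ and $\Gamma_c\Gamma_d+\Gamma_d\Gamma_c=1$ for $c\ne d$. It is a free module of rank eight, so left multiplication turns the generators into integer $8\times8$ matrices. Put $\Gamma_0=0$.

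For $c\ne d$, the matrix $\Gamma_c-\Gamma_d$ has square $I$. It exchanges the even and odd parts of the algebra, so its trace is zero. Hence

$$\operatorname{rank}(I+\Gamma_c-\Gamma_d)=4\qquad(c\ne d).\tag{4}$$

**Algorithm 2** (applies $\sum_{T\le l<T+S}f_lz^l$, with real $f_l$, to channels $x^{(0)},\dots,x^{(3)}$)

1. Put $K=\lceil S^{1/8}\rceil$ and $\varphi(\kappa)=\sum_{a=0}^7\kappa_aK^a$ for $\kappa\in\mathbf Z^8$.
2. Write each lag as $l=T+\varphi(\kappa)$ with $\kappa\in\{0,\dots,K-1\}^8$. Put $\sigma_c(l)=\lfloor T/2\rfloor+\varphi(\Gamma_c\kappa)$.
3. Apply the gain $f_l$ to $\sum_dz^{\,l-\sigma_d(l)}x^{(d)}$. Send the result to each output $c$ with delay $\sigma_c(l)$.
4. For $c\ne d$, use one further gain to cancel each power of $z$ that occurs from input $d$ to output $c$.

*Lemma 2:* With $n=p+q$, we have $F(p,q)\le4n+O(\sqrt n)$.

*Proof.* Since $K^8\le2^8S$, there is an absolute integer constant $C$ with $|\varphi(\Gamma_c\kappa)|\le CS$. Put $D=2C+2$. If $T\ge DS$, then $0\le\sigma_c(l)\le l-1$, so Algorithm 2 is strictly causal.

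In step 3, lag $l$ contributes $f_lz^{\,l+\sigma_c(l)-\sigma_d(l)}$ to the transfer from $d$ to $c$. For $c=d$, this is the required term. For $c\neq d$, the exponent is

$$T+\varphi\big((I+\Gamma_c-\Gamma_d)\kappa\big).$$

The argument of $\varphi$ has integer entries of size $O(K)$, and by (4) it is determined by four of them. Thus step 4 uses $O(K^4)=O(\sqrt S)$ gains.

For a real filter with lags $1,\dots,n$, treat the lags below $D$ directly. Divide the others into successive blocks with $S=\lfloor T/D\rfloor$, shortening the last one. The starting points grow geometrically, so the total cost is $n+O(\sqrt n)$.

Apply this construction to the four real components of each sum in (3). Both filters are strictly causal, so the feedback creates no delay-free loop. $\square$

*Remark 2:* For a complex filter with $n$ lags, $2n+1$ gains suffice. One gain realizes any real multiple of

$$x\mapsto 2w\operatorname{Re}(vx)=wv\,x+w\bar v\,\bar x,$$

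where $w,v$ are fixed complex filters and the bar conjugates coefficients. Take $w=c(z+i)^a$ and $v=cz(z-i)^{n-1-a}$ with $|c|=1$ and $0\le a<n$. Then $w\bar v$ is always the same, while the polynomials $wv$ come with both signs and span all filters with $n$ lags. These maps therefore span a real space of dimension $2n+1$ containing every such filter. It remains to choose a basis among them.

## 4 Lower Bound Analysis

### 4.1 A Rank Inequality

We treat left and right coefficients together. Let

$$P_{n,m}(\gamma,x)=\sum_{l=1}^n\gamma_lx_l+\sum_{l=n+1}^{n+m}x_l\gamma_l .$$

On $V=\mathbf H^{n+m}$, let $g\circ y$ multiply the first $n$ entries of $y$ by $g$ on the left, and the last $m$ entries by $g$ on the right. Then $\langle g,P_{n,m}(\gamma,x)\rangle=\langle g\circ x^*,\gamma\rangle$, with entrywise conjugation. Thus for $r=R(P_{n,m})$ there is a decomposition

$$g\circ y=\sum_{s=1}^ru_s(g)v_s(y)\,w_s .$$

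Define $W:\mathbf R^r\to V$ by $W\lambda=\sum_s\lambda_sw_s$. Taking $g=1$ shows that $W$ is onto, so

$$\dim\ker W=r-4(n+m).\tag{5}$$

For $Y=(y_0,y_1,y_2,y_3)\in V^4$ and $0\le a,b\le3$, let $\omega_{ab}\in\mathbf R^r$ have entries $u_s(e_a)v_s(y_b)-u_s(e_b)v_s(y_a)$. Then

$$W\omega_{ab}=e_a\circ y_b-e_b\circ y_a .\tag{6}$$

This antisymmetrization is the one used in Koszul flattenings [14]. We keep only three of its six components, and define the real linear map

$$\Psi(Y)=(\omega_{01}+\omega_{23},\ \omega_{02}+\omega_{31},\ \omega_{03}+\omega_{12})\in(\mathbf R^r)^3 .$$

The next lemma shows that over the reals nothing is lost.

*Lemma 3:* The map $\Psi$ is injective.

*Proof.* For fixed $s$, the $s$-th entries of the $\omega_{ab}$ are the $2\times2$ minors of a real $2\times4$ matrix. Hence the Plücker relation

$$\omega_{01}\omega_{23}+\omega_{02}\omega_{31}+\omega_{03}\omega_{12}=0$$

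holds entrywise. If $\Psi(Y)=0$, it becomes $\omega_{01}^2+\omega_{02}^2+\omega_{03}^2=0$. The entries are real, so all the $\omega_{ab}$ vanish.

By (6), $e_a\circ y_b=e_b\circ y_a$ for all $a,b$. Taking $a=0$ gives $y_b=e_b\circ y_0$. Taking $(a,b)=(1,2)$ then gives $i\circ(j\circ y_0)=j\circ(i\circ y_0)$. Since $ij=-ji$, this forces $y_0=0$, and so $Y=0$. $\square$

*Lemma 4:* There is a subspace of $V^4$ of real dimension $12n+4m$ that $\Psi$ maps into $(\ker W)^3$.

*Proof.* By (6), we may treat the $n+m$ quaternion entries separately.

In a left entry, put $\Theta=y_0+iy_1+jy_2+ky_3$. Applying $W$ to the three components of $\Psi(Y)$ gives

$$\begin{aligned}
y_1-iy_0+jy_3-ky_2&=-i\Theta,\\
y_2-jy_0+ky_1-iy_3&=-j\Theta,\\
y_3-ky_0+iy_2-jy_1&=-k\Theta.
\end{aligned}\tag{7}$$

All three vanish on the subspace $\Theta=0$, which has dimension twelve.

In a right entry, take $(y_0,y_1,y_2,y_3)=(-c,ci,cj,ck)$ with $c\in\mathbf H$. The first component is

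$$y_1-y_0i+y_3j-y_2k=ci+ci-ci-ci=0 .$$

The other two vanish by cyclic symmetry. This gives four dimensions. $\square$

*Lemma 5:* For all $n,m\ge0$, we have $R(P_{n,m})\ge8n+\frac{16}3m$.

*Proof.* Lemmas 3 and 4, together with (5), give $12n+4m\le3(r-4n-4m)$. $\square$

### 4.2 Exact Cost of Bilinear Online Prediction

An online scheme might also reuse earlier products. Call a scheme *bilinear* if at time $t$ it multiplies linear forms in the coefficient vectors $\gamma^{(1)},\dots,\gamma^{(t)}$ by linear forms in the past observations. Its prediction is a linear combination of all products formed so far. The forms and combinations may depend on $t$.

Combining Lemma 5 with (1), we obtain the main result.

***Theorem 1:*** *For every $n\ge1$,*

$$R(P_n)=R(U_n)=8n,$$

*and $n$ independent quaternion products also have rank $8n$. A bilinear online scheme that predicts correctly for all coefficient and data sequences forms at least $8n$ new products at every time $t>n$.*

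*Proof.* The upper bounds follow from (1). Lemma 5 with $m=0$ gives $R(P_n)\ge8n$, and $U_n$ has the same trilinear form as $P_n$. An algorithm for $n$ independent products yields one for $P_n$ by adding its outputs.

For the last claim, set to zero all coefficient vectors before time $t$ and all observations outside the current window. The earlier products vanish, so the new ones form a bilinear algorithm for $P_n$. $\square$

*Remark 3:* The theorem holds for every quaternion division algebra over a field of characteristic other than two. Let $i^2=\lambda$, $j^2=\mu$, and $k=ij=-ji$. Use

$$\Psi=\Big(\omega_{01}-\frac{\omega_{23}}\mu,\ \omega_{02}-\frac{\omega_{31}}\lambda,\ \omega_{03}+\omega_{12}\Big),\qquad\Theta=y_0-\frac{iy_1}\lambda-\frac{jy_2}\mu+\frac{ky_3}{\lambda\mu}.$$

Applying $W$ again gives $-i\Theta,-j\Theta,-k\Theta$. If $\Psi=0$, the Plücker relation becomes $(\omega_{23}i+\omega_{31}j+\omega_{12}k)^2=0$ entrywise, so all the $\omega_{ab}$ vanish. The matching upper bound follows because one product has rank eight [5].

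*Remark 4:* The online statement treats the coefficients as arbitrary inputs. It does not cover methods that exploit a particular update rule to avoid forming them at each step, such as fast exact LMS [15].

### 4.3 Bounds for General Programs

Polarizing a one-sided predictor produces a two-sided one. Hence Lemmas 1 and 5 also bound arbitrary programs for a single prediction.

***Theorem 2:*** *For every $n\ge1$,*

$$\lceil 20n/3\rceil\le L(P_n)\le\lceil 15n/2\rceil .$$

*In particular, $L(P_n)<R(P_n)$ for every $n\ge2$.*

*Proof.* For the upper bound, apply Algorithm 1 to pairs of lags, and apply (1) to the last lag if $n$ is odd.

For the lower bound, put $\xi=(\gamma,x)$ and $L=L(P_n)$. By Strassen's theorem, $P_n(\xi)=\sum_{s=1}^Lu_s(\xi)v_s(\xi)w_s$. Expanding $P_n(\xi+\xi')-P_n(\xi)-P_n(\xi')$ gives

$$\sum_{l=1}^n\gamma_lx_l'+\sum_{l=1}^n\gamma_l'x_l=\sum_{s=1}^L\big(u_s(\xi)v_s(\xi')+v_s(\xi)u_s(\xi')\big)w_s .$$

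Here $n$ entries of $\xi$ multiply from the left and $n$ from the right. As a bilinear map in $(\xi,\xi')$, the left side is therefore $P_{n,n}$, up to reordering $\xi'$. Lemma 5 gives $2L\ge40n/3$. $\square$

### 4.4 Bounds for Filter Structures

We first linearize the structure.

*Lemma 6:* Let $n=p+q\ge1$. There are at most $F(p,q)$ rank-one matrices in $\mathbf R(z)^{4\times4}$ whose real span contains a $4n$-dimensional space of left multiplications by elements of $\mathbf H(z)$.

*Proof.* Take an optimal structure. Its node equations give the transfer matrix

$$G(z;\theta)=C_{\rm out}\Big(I-F_0-zF_1-\sum_s\theta_sE_s\Big)^{-1}C_{\rm in},$$

where each $E_s$ has one nonzero entry. Thus each $\partial G/\partial\theta_s$ has rank at most one.

The power series coefficients of $G$ and of $1-B^{-1}A$ are polynomials in $\theta$ and in $(\alpha,\beta)$, respectively. Their equality defines a real algebraic set that projects onto all $(\alpha,\beta)$. Such a projection has a semialgebraic section $\theta(\alpha,\beta)$, and a semialgebraic map is $C^1$ on a dense open set [16].

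The differential of $B^{-1}A$ is $B^{-1}(\delta A-\delta B\,B^{-1}A)$. Suppose that $A,B$ are real, coprime, and of exact degrees $p,q$. Then a null direction satisfies $\delta A\,B=\delta B\,A$, so $B$ divides each component of $\delta B$. As $\deg\delta B\le q$ and $\delta B(0)=0$, we get $\delta B=0$ and $\delta A=0$. Some polynomial Jacobian minor is therefore nonzero, and the differential is injective on a dense open set.

Differentiating $G(z;\theta(\alpha,\beta))=1-B^{-1}A$ at a point of both dense sets proves the lemma. $\square$

In Remark 2, many rank-one maps share the same unwanted part. Over the quaternions this cannot happen, because the unwanted part determines the whole map. To make this quantitative, we use two facts about complex projective varieties [17].

- An irreducible variety of dimension $\delta$ and degree $e$ spans a vector space of dimension at most $e+\delta$, and hence at most $2^\delta e$.
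- The irreducible components $Z'$ of an intersection of quadrics in $\mathbf P^{d-1}$ satisfy $\sum2^{\dim Z'}\deg Z'\le2^{d-1}$. This follows by cutting with one quadric at a time, since by Bézout's theorem a proper cut lowers the dimension by one and at most doubles the degree.

*Lemma 7:* Suppose that $r$ rank-one matrices are linearly independent over $\mathbf R$ and have the spanning property in Lemma 6. Then $r\ge4n+1+\log_2r$.

*Proof.* Every matrix in $\mathbf R(z)^{4\times4}$ has a unique widely linear form

$$x\mapsto\mu_0x-\mu_1xi-\mu_2xj-\mu_3xk,\qquad\mu_a\in\mathbf H(z).$$

A rank-one matrix can be written as $x\mapsto4w\operatorname{Re}(vx)$. Since $4\operatorname{Re}y=y-iyi-jyj-kyk$, it has $\mu_a=we_av$. With $\nu=\langle w,w\rangle\langle v,v\rangle$, it follows that

$$\langle\mu_a,\mu_b\rangle=\nu\,\delta_{ab}\quad(1\le a,b\le3),\tag{8}$$

$$\nu\mu_0=\mu_1\mu_2^*\mu_3 .\tag{9}$$

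Choose finitely many real values of $z$ at which all the $w,v$ are finite and nonzero. Take enough of them that the $r$ matrices remain independent after evaluation. From now on, each $\mu_a$ is a finite list of quaternions, and equations hold entrywise.

Let $\mathcal J$ be the real span of the $r$ triples $\xi_s=(\mu_1,\mu_2,\mu_3)$, and let $d=\dim\mathcal J$. Left multiplications have zero triple, so

$$d\le r-4n .$$

Extend the inner product and quaternion conjugation complex linearly. With $\nu=\langle\mu_1,\mu_1\rangle$, equations (8) define an intersection of quadrics $Z\subset\mathbf P(\mathcal J\otimes\mathbf C)$ containing every $\xi_s$.

Let $Z'$ be a component containing some $\xi_s$. On the dense open subset of $Z'$ where no entry of $\nu$ vanishes, define $\mu_0$ by (9). It is homogeneous of degree one in $\xi$. Let $Y'$ be the projective closure of the graph $\{(\xi,\mu_0)\}$. Each of our $r$ matrices lies on one of these varieties $Y'$.

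We claim that $\deg Y'=\deg Z'$. By (8), $\mu_a\mu_b^*=-\mu_b\mu_a^*$ and $\mu_a^*\mu_b=-\mu_b^*\mu_a$ for $a\ne b$. So the right side of (9) is antisymmetric in its three indices. Since $\langle\mu_0,\mu_3\rangle=\langle\mu_1,\mu_2\rangle=0$, it follows that $\mu_0$ is orthogonal to $\mu_1,\mu_2,\mu_3$. Multiplicativity of the norm gives $\langle\mu_0,\mu_0\rangle=\nu$.

The matrix $Q$ with columns $\mu_0,\dots,\mu_3$ therefore satisfies $Q^TQ=\nu I$, and hence $QQ^T=\nu I$. For each coordinate $c$, this gives

$$\mu_{0,c}^2=\nu-\mu_{1,c}^2-\mu_{2,c}^2-\mu_{3,c}^2 .$$

This identity persists on the closure $Y'$, so $\xi=0$ would force $\mu_0=0$ there. Thus the linear projection $Y'\to Z'$ is defined everywhere. It is birational by (9), so it preserves the degree.

The two facts above now give

$$r\le\sum_{Z'}2^{\dim Z'}\deg Z'\le2^{d-1}\le2^{r-4n-1},$$

which is the assertion. $\square$

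Choose a real basis among the matrices of Lemma 6 and apply Lemma 7, noting that $r>4n$. Together with Lemma 2, this gives the following theorem.

***Theorem 3:*** *For all $p,q\ge0$ with $n=p+q\ge1$,*

$$4n+3+\log_2n<F(p,q)\le4n+O(\sqrt n),$$

*where the implied constant is absolute.*

## 5 Numerical Examples

*Example 1* (Algorithm 1): Take

$$a=1+2i-k,\quad b=2+2j,\quad a'=1+i+j,\quad b'=2+2i-4k .$$

Then $u=4-i+5k$ and $u'=4+i-2j$, and the fifteen products are as follows.

| $s$ | $M_s^+$ | $M_s^-$ | $N_s^+$ | $N_s^-$ |
|---|---|---|---|---|
| 0 | 56 | −8 | omitted | 0 |
| 1 | 42 | −70 | 20 | −20 |
| 2 | 20 | 12 | −9 | 7 |
| 3 | 30 | 70 | −8 | 8 |

Formula (2) gives $(1+26i-12k)+(1-20i+8j+8k)=2+6i+8j-4k$, which equals $ab+a'b'$.

*Example 2* (ten lags): The experiments in [1] use $n=10$. A multichannel prediction then needs 160 multiplications, and a bilinear quaternion prediction needs exactly 80. Algorithm 1 uses 75, and no program uses fewer than 67. These counts ignore additions and are not claims about running time. Algorithm 2 has large constants and gives no gain at this size.

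## 6 Conclusion

We determined the bilinear cost of quaternion prediction and of its gradient to be exactly $8n$. In that model, a fourfold saving in parameters gives a twofold saving in multiplications. General programs improve the factor asymptotically to between $32/15$ and $12/5$, and trained filter structures approach four. Two gaps remain open: the cost per lag of general programs, between $20/3$ and $15/2$, and the order of the excess $F(p,q)-4n$, between $\log n$ and $\sqrt n$.
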